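\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Bandit Online Boosting without the Frank-Wolfe Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Brukhim and Hazan for online boosting with noisy multi-point bandit feedback. The proof applies to their algorithm unchanged, uses neither the descent lemma nor an induction over the weak learners, and lowers the factor $d$ in the first term of the bound to $\sqrt d$. The same argument gives their guarantees for projection-free online convex optimization.
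\end{abstract}

\section{Introduction}

Boosting builds an accurate predictor out of several inaccurate ones. In its online form for regression \cite{BHKL}, the booster runs $N$ copies of a learner that handles only linear losses. It must compete, on convex losses, with the convex hull of that learner's reference class.

Brukhim and Hazan \cite{BH} showed that this remains possible when the booster sees only noisy values of the loss. Their main theorem \cite[Theorem 9]{BH} bounds the expected regret of their algorithm by
\begin{equation}\label{eq:BH}
\frac{2dLD^2T}{\delta\gamma^2N}+\frac{R_\A(T,dM/\delta)}{\gamma}+2T\delta L ,
\end{equation}
in notation recalled in Section \ref{sec:boost}. Their proof, like the other analyses of this kind of booster that we know, treats it as a Frank-Wolfe method. At each stage it bounds a smoothed loss by a quadratic (the descent lemma). It turns this into a recursion for the total regret of the first $i$ learners, with extra terms for the noise, and solves the recursion by induction.

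We start from a different observation. Suppose that the booster predicted the mean $\bar a$ of the rescaled weak predictions $a_1,\dots,a_N$, and charged every learner the gradient of the smoothed loss $h$ at $\bar a$. For any comparator $u$, convexity gives
\begin{equation}\label{eq:mean}
h(\bar a)-h(u)\le\frac1N\sum_{i=1}^N\ip{\nabla h(\bar a)}{a_i-u}.
\end{equation}
The right side is the average regret of the weak learners, with no error term. The obstacle is that a randomized learner has no guarantee for a loss that depends on its own current prediction. The gradient must therefore be estimated at a nearby point that leaves this prediction out.

The first term of \eqref{eq:BH} is the price of that move. It is the product of the distance moved, $2D/(\gamma N)$, the sensitivity of the estimator, $dL/\delta$, and the length $D/\gamma$ of $a_i-u$. To make this a proof for the algorithm of \cite{BH}, we replace the mean by a running average and \eqref{eq:mean} by one application of the product rule.

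\paragraph{Our results}
\begin{itemize}
\item \textbf{Online boosting with bandit feedback.} Theorem \ref{thm:main} proves \eqref{eq:BH} for the same algorithm, for every $\gamma>0$, and with $\sqrt d/(N+1)$ in place of $d/N$. The proof is self-contained. Table \ref{tab} compares it with earlier ones.
\item \textbf{Projection-free online convex optimization (OCO).} Theorem \ref{thm:oco} gives the expected and the high-probability bounds of \cite{BH} through a single inequality.
\item \textbf{Boosting with a plain average.} If the weak learner tolerates adaptively chosen losses, then \eqref{eq:mean} can be used directly. This gives a booster with no stages that also satisfies \eqref{eq:BH} (Proposition \ref{prop:loo}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Analyses of online boosting against a convex hull.}\label{tab}
\begin{tabular}{lccc}
\toprule
Analysis & Feedback & Descent lemma & Induction over stages\\
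\midrule
Beygelzimer et al.\ \cite{BHKL} & full & yes & yes\\
Brukhim and Hazan \cite{BH} & noisy values & yes & yes\\
Hazan and Singh \cite{HS} & full, or linear bandit & yes & yes\\
\textbf{This work} (Theorem \ref{thm:main}) & noisy values & no & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper outline} Section \ref{sec:oco} proves a lemma on running averages and applies it to projection-free OCO. Section \ref{sec:boost} proves the main theorem, using only that lemma from Section \ref{sec:oco}. Section \ref{sec:loo} treats the plain average. The appendix matches our hypotheses with those of \cite{BH}.

\subsection{Related work}

\paragraph{Online boosting.} The averaging scheme and its Frank-Wolfe analysis come from \cite{BHKL}. They were extended to bandit feedback in \cite{BH}, and to general decision sets in \cite{HS}. The Frank-Wolfe recursion can also be summed with weights \cite{FG}, which replaces the induction but keeps the quadratic bound. The closest relative of Section \ref{sec:loo} is the method of Hazan and Minasyan \cite{HM}, which averages independent perturbed leaders.

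\paragraph{Running averages.} Part (a) of Lemma \ref{lem:avg} is not a new idea. It is a continuous form of the inequality behind Cutkosky's anytime online-to-batch conversion \cite[Theorem 1]{Cut}, and the same derivative appears in studies of the continuous Frank-Wolfe flow \cite{DO,CS}. Comparing with a clairvoyant procedure and then paying for stability is the pattern of Kalai and Vempala \cite{KV}, and Abernethy and Wang \cite{AW} related Frank-Wolfe to Follow the Leader. Our contribution is to apply these ideas to online boosting, one round at a time, with a distance estimate sharp enough to keep the constant in \eqref{eq:BH}.

\paragraph{Bandit feedback.} The gradient estimator and the formula for its mean are taken from Flaxman, Kalai and McMahan \cite{FKM}. The Lipschitz constant $\sqrt d L/\delta$ of that mean is also known \cite{YNS,DBW}, and is the source of our better dependence on $d$. We prove both facts below.

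\section{Projection-Free OCO with Stochastic Gradients}\label{sec:oco}

Let $\K\subset\R^d$ be a compact convex set of diameter $D$ that contains the origin, where the algorithm makes its first query. The losses $\ell_1,\dots,\ell_T$ are fixed in advance. They are convex and have $\beta$-Lipschitz gradients on $\K$. A query at $y\in\K$ in round $t$ returns a vector of norm at most $\sigma$ whose mean, given everything before the query, is $\nabla\ell_t(y)$.

\subsection{Algorithm and Analysis}

Both algorithms of \cite{BH} combine vectors $a_1,\dots,a_N$ by the rule
\begin{equation}\label{eq:rule}
y^0=0,\qquad y^i=(1-\eta_i)\,y^{i-1}+\eta_i\,a_i,\qquad \eta_i=\frac2{i+1}.
\end{equation}
Throughout, $s_i=i(i+1)/2$ and $p_i=i/s_N$. Thus $\eta_i=i/s_i$, $\sum_ip_i=1$ and $N/s_N=2/(N+1)$.

The OCO algorithm runs $N$ independent copies of an online linear optimizer for $\K$. In round $t$ it applies \eqref{eq:rule} to their outputs $a_{t,1},\dots,a_{t,N}$ and plays $y_t^N$. Copy $i$ receives the loss $\ip{g_{t,i}}{\cdot}$, where $g_{t,i}$ is the answer to a query at $y_t^{i-1}$.

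\begin{theorem}\label{thm:oco}
Fix $u\in\K$, and let $R_i=\sum_t\ip{g_{t,i}}{a_{t,i}-u}$ be the regret of copy $i$. Then
\[
\sum_{t=1}^T\big(\ell_t(y_t^N)-\ell_t(u)\big)\le\frac{2\beta D^2T}{N+1}+\sum_{i=1}^Np_iR_i+Z,
\]
where $\E Z=0$ and, for each $\rho\in(0,1)$, $Z\le2\sigma D\sqrt{2T\log(1/\rho)}$ with probability at least $1-\rho$.
\end{theorem}

For $N=\lceil\beta D\sqrt T/\sigma\rceil$ the first term is at most $2\sigma D\sqrt T$. Substituting the linear optimizer's guarantee for each $R_i$, in expectation or with a union bound over the copies, gives Theorems 2 and 3 of \cite{BH}.\footnote{There the optimizer is Follow the Perturbed Leader, with regret written as $O(\sigma D\sqrt T)$. This notation hides a factor that depends on the dimension; see \cite{HM}.}

Rule \eqref{eq:rule} adds $a_i$, with weight $i$, to an average of total weight $s_{i-1}$. For the analysis we add this weight gradually, and define the running average
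\[
z(s)=\frac{s_{i-1}\,y^{i-1}+(s-s_{i-1})\,a_i}{s}\qquad\text{for } s\in J_i=(s_{i-1},s_i].
\]
The path $z$ is continuous on $(0,s_N]$, equals $a_1$ on $J_1$, and satisfies $z(s_i)=y^i$. The next lemma says that gradients along this path would give no error, and that the path stays close to the points actually queried.

\begin{lemma}\label{lem:avg}
Let $h$ be convex and continuously differentiable on a convex set containing $u,a_1,\dots,a_N$. Then
\begin{enumerate}
\item[(a)] $\displaystyle h(y^N)-h(u)\le\frac1{s_N}\sum_{i=1}^N\int_{J_i}\ip{\nabla h(z(s))}{a_i-u}\,ds$;
\item[(b)] $\displaystyle\int_{J_i}\|z(s)-y^{i-1}\|\,ds\le\|a_i-y^{i-1}\|$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Inside $J_i$ we have $sz'=a_i-z$. By the product rule and convexity,
\begin{equation}\label{eq:der}
\frac{d}{ds}\Big[s\big(h(z)-h(u)\big)\Big]=h(z)-h(u)+\ip{\nabla h(z)}{a_i-z}\le\ip{\nabla h(z)}{a_i-u}.
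\end{equation}
Integrate from $0$ to $s_N$.

(b) On $J_i$ we have $z(s)-y^{i-1}=(1-s_{i-1}/s)(a_i-y^{i-1})$. The scalar factor is nonnegative and concave, and equals $1/i$ at the midpoint $i^2/2$ of $J_i$. Since $J_i$ has length $i$, Jensen's inequality bounds its integral by $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oco}}

\begin{proof}
Apply Lemma \ref{lem:avg}(a) to $\ell_t$, and replace $z(s)$ by $y_t^{i-1}$ in the $i$-th integral. By part (b) this costs at most $\beta D^2$ for each $i$. Summing over $t$ gives the stated inequality, with
\[
Z=\sum_tX_t,\qquad X_t=\sum_ip_i\ip{\nabla\ell_t(y_t^{i-1})-g_{t,i}}{a_{t,i}-u}.
\]
As $a_{t,i}$ is chosen before $g_{t,i}$ is drawn, the $X_t$ are martingale differences. A gradient is a mean of vectors of norm at most $\sigma$, so $|X_t|\le c=2\sigma D$. The Azuma-Hoeffding inequality, $\Pr[Z>\lambda]\le\exp(-\lambda^2/(2Tc^2))$, completes the proof.
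\end{proof}

\section{Online Boosting with Bandit Feedback}\label{sec:boost}

Let $\Y\subset\R^d$ have diameter $D$, let $\F$ be a class of functions from $\X$ to $\Y$, and let $\CH(\F)$ be its convex hull. In round $t$ a weak learner sees an example $x_t$, predicts $\A(x_t)\in\Y$, and then receives a linear loss $\ip{g_t}{\cdot}$.

\begin{definition}[\cite{BH}]\label{def:wl}
An algorithm $\A$ is a \textbf{weak online learner} for $\F$ with advantage $\gamma>0$ if, for every fixed sequence $(x_t,g_t)_{t\le T}$ with $\|g_t\|\le\sigma$ and every $f\in\F$,
\begin{equation}\label{eq:wl}
\E\sum_{t=1}^T\ip{g_t}{\A(x_t)-\gamma f(x_t)}\le R_\A(T,\sigma),
\end{equation}
where $R_\A(T,\sigma)$ is sublinear in $T$.
\end{definition}

By linearity, \eqref{eq:wl} holds for all $f\in\CH(\F)$. By conditioning, it holds for random sequences that are independent of the learner's internal randomness. We also record a consequence that is immediate when $0\in\Y$ and $\gamma\le1$.

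\begin{claim}\label{cl:near}
If $\F$ has a weak online learner with advantage $\gamma$, then $\|y-\gamma f(x)\|\le D$ for all $y\in\Y$, $x\in\X$ and $f\in\CH(\F)$.
\end{claim}

\begin{proof}
Otherwise $y-\gamma f(x)=(D+c)e$ for a unit vector $e$ and some $c>0$. Every $y'\in\Y$ then has $\ip{e}{y'-\gamma f(x)}\ge c$. Repeating the pair $(x,\sigma e)$ forces $R_\A(T,\sigma)\ge\sigma cT$, which is not sublinear.
\end{proof}

\subsection{Setting}\label{sec:setting}

The examples $x_t$ and the losses $\ell_t$ are fixed in advance. Each loss is convex and $L$-Lipschitz, and we may take its domain to be $\R^d$ (see the appendix). A query at $y$ returns $\tilde\ell_t(y)=\ell_t(y)+w$, where $w$ is fresh independent noise of mean zero. The returned values are at most $M$ in absolute value. As in \cite{BH}, a prediction can be brought back to $\Y$ at no cost.

\begin{assumption}\label{as:proj}
There is a map $\Pi_\Y:\R^d\to\Y$ with $\ell_t(\Pi_\Y(y))\le\ell_t(y)$ for all $t$ and $y$.
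\end{assumption}

\subsection{From Bandit Feedback to Gradients}

Let $b$ be uniform in the unit ball of $\R^d$, and let $v$ be uniform on the unit sphere.

\begin{lemma}[\cite{FKM,DBW}]\label{lem:smooth}
For a convex $L$-Lipschitz function $\ell$ and $\delta>0$, put
\[
h(y)=\E\,\ell(y+\delta b),\qquad G(y)=\frac d\delta\,\E\big[\ell(y+\delta v)\,v\big].
\]
Then $h$ is convex, $\ell\le h\le\ell+\delta L$, and $\nabla h=G$. Moreover $\|G\|\le L$, and $G$ is $\beta$-Lipschitz for $\beta=\sqrt dL/\delta$.
\end{lemma}

\begin{proof}
As an average of translates of $\ell$, the function $h$ is convex, $L$-Lipschitz, and at most $\ell+\delta L$. Jensen's inequality gives $h\ge\ell$. For smooth $\ell$, the identity $\nabla h=G$ is the divergence theorem, because a ball of radius $\delta$ has surface-to-volume ratio $d/\delta$. A Lipschitz $\ell$ is the uniform limit of its mollifications. Both $h$ and $G$ converge uniformly along them, so the identity persists, and $\|G\|\le L$ follows. Finally, a unit vector $e$ has $\E\ip ve^2=1/d$, so
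\[
\ip{G(y)-G(y')}{e}\le\frac{dL}\delta\,\|y-y'\|\;\E|\ip ve|\le\beta\|y-y'\|.\qedhere
\]
\end{proof}

\subsection{Algorithm and Analysis}

Algorithm \ref{alg} restates the booster of \cite{BH}.

\begin{algorithm}[H]
\caption{The Brukhim-Hazan booster \cite[Algorithm 2]{BH}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: a radius $\delta>0$ and independent copies $\A_1,\dots,\A_N$ of the weak learner.
\FOR{$t=1,\dots,T$}
\STATE On example $x_t$, put $a_{t,i}=\A_i(x_t)/\gamma$ and form $y_t^0,\dots,y_t^N$ by rule \eqref{eq:rule}.
\FOR{$i=1,\dots,N$}
\STATE With a fresh uniform unit vector $v_t^i$, compute $g_{t,i}=\frac d\delta\,\tilde\ell_t(y_t^{i-1}+\delta v_t^i)\,v_t^i$.
\STATE Give $\A_i$ the loss $\ip{g_{t,i}}{\cdot}$.
\ENDFOR
\STATE Predict $y_t=\Pi_\Y(y_t^N)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:setting}, for all $N\ge1$, $\delta>0$ and $f\in\CH(\F)$, Algorithm \ref{alg} satisfies
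\[
\E\sum_{t=1}^T\big(\ell_t(y_t)-\ell_t(f(x_t))\big)\le\frac{2\sqrt d\,LD^2T}{\delta\gamma^2(N+1)}+\frac{R_\A(T,dM/\delta)}\gamma+2T\delta L .
\]
In particular, its expected regret is at most \eqref{eq:BH}.
\end{theorem}

The proof compares the booster with its weak learners in a single round, deterministically. Their regret guarantee is summed in only at the end.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix a round and drop the index $t$. Let $u=f(x)$ and $B=D/\gamma$, and take $h,G,\beta$ from Lemma \ref{lem:smooth}. By Claim \ref{cl:near}, $\|a_i-u\|\le B$. The cost of querying around $y^{i-1}$ rather than along the running average is
\[
\varepsilon_i=\int_{J_i}\ip{G(z(s))-G(y^{i-1})}{a_i-u}\,ds .
\]
For $i\ge2$ the point $y^{i-1}$ is a convex combination of $a_1,\dots,a_{i-1}$, so $\|a_i-y^{i-1}\|\le B$, and Lemma \ref{lem:avg}(b) gives $\varepsilon_i\le\beta B^2$. For $i=1$ we have $\varepsilon_1\le2LB\le LB^2/\delta+\delta L\le\beta B^2+\delta L$. By Assumption \ref{as:proj}, Lemma \ref{lem:smooth} and Lemma \ref{lem:avg}(a),
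\begin{align}
\ell(\Pi_\Y(y^N))-\ell(u)&\le h(y^N)-h(u)+\delta L\notag\\
&\le\sum_ip_i\ip{G(y^{i-1})}{a_i-u}+\frac1{s_N}\sum_i\varepsilon_i+\delta L\notag\\
&\le\sum_ip_i\ip{G(y^{i-1})}{a_i-u}+\frac{2\beta B^2}{N+1}+2\delta L.\label{eq:round}
\end{align}

Now restore $t$. Given $y_t^{i-1}$ and $a_{t,i}$, the vector $g_{t,i}$ has mean $G_t(y_t^{i-1})$, and its norm is at most $dM/\delta$. The sequence $(g_{t,i})_{t\le T}$ is determined by the directions, the noise, and the internal randomness of $\A_1,\dots,\A_{i-1}$. It is therefore independent of the internal randomness of $\A_i$, and \eqref{eq:wl} gives
\begin{equation}\label{eq:each}
\E\sum_t\ip{G_t(y_t^{i-1})}{a_{t,i}-f(x_t)}=\frac1\gamma\,\E\sum_t\ip{g_{t,i}}{\A_i(x_t)-\gamma f(x_t)}\le\frac{R_\A(T,dM/\delta)}\gamma .
\end{equation}
Sum \eqref{eq:round} over $t$, take expectations, and use \eqref{eq:each} and $\sum_ip_i=1$.
\end{proof}

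\section{Boosting with a Plain Average}\label{sec:loo}

The ordering of the learners in Algorithm \ref{alg} keeps each learner's losses independent of its own randomness. Suppose instead that \eqref{eq:wl} also holds when $g_t$ may depend on the learner's predictions in \emph{earlier} rounds. Theorem \ref{thm:main} does not need this stronger property, but with it the ordering can be dropped.

For $N\ge2$, let $\bar a_t$ be the mean of $a_{t,1},\dots,a_{t,N}$, and let $q_{t,i}$ be their mean with $a_{t,i}$ left out. Change Algorithm \ref{alg} so that it predicts $\Pi_\Y(\bar a_t)$ and queries around $q_{t,i}$ in place of $y_t^{i-1}$.

\begin{proposition}\label{prop:loo}
For such weak learners, the modified algorithm has expected regret at most
\[
\frac{\sqrt d\,LD^2T}{\delta\gamma^2N}+\frac{R_\A(T,dM/\delta)}\gamma+T\delta L
\]
against every $f\in\CH(\F)$.
\end{proposition}

\begin{proof}
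Use the notation of the previous proof. Since $\|\bar a-q_i\|=\|a_i-q_i\|/N\le B/N$, inequality \eqref{eq:mean} gives
\[
\ell(\Pi_\Y(\bar a))-\ell(u)\le h(\bar a)-h(u)+\delta L\le\frac1N\sum_i\ip{G(q_i)}{a_i-u}+\frac{\beta B^2}N+\delta L .
\]
The vector $g_{t,i}$ depends on $\A_i$ only through its predictions before round $t$. Hence \eqref{eq:each} holds with $q_{t,i}$ in place of $y_t^{i-1}$, and we sum as before.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} J. Abernethy and J.-K. Wang. On Frank-Wolfe and equilibrium computation. In \emph{NeurIPS}, 2017.
\bibitem{BHKL} A. Beygelzimer, E. Hazan, S. Kale and H. Luo. Online gradient boosting. In \emph{NeurIPS}, 2015. arXiv:1506.04820.
\bibitem{BH} N. Brukhim and E. Hazan. Online boosting with bandit feedback. In \emph{ALT}, PMLR 132:397--420, 2021. Numbering follows arXiv:2007.11975, July 2020.
\bibitem{CS} Z. Chen and Y. Sun. Reducing discretization error in the Frank-Wolfe method. arXiv:2304.01432, 2023.
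\bibitem{Cut} A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.
\bibitem{DO} J. Diakonikolas and L. Orecchia. The approximate duality gap technique: a unified theory of first-order methods. arXiv:1712.02485, 2017.
\bibitem{DBW} J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. arXiv:1103.4296, 2011.
\bibitem{FKM} A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.
\bibitem{FG} R. Freund and P. Grigas. New analysis and results for the Frank-Wolfe method. arXiv:1307.0873, 2013.
\bibitem{HM} E. Hazan and E. Minasyan. Faster projection-free online learning. In \emph{COLT}, 2020. arXiv:2001.11568.
\bibitem{HS} E. Hazan and K. Singh. Boosting for online convex optimization. In \emph{ICML}, 2021. arXiv:2102.09305.
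\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.
\bibitem{YNS} F. Yousefian, A. Nedi\'c and U. Shanbhag. On stochastic gradient and subgradient methods with adaptive steplength sequences. arXiv:1105.4549, 2011.
\end{thebibliography}

\appendix

\section{Comparison of Hypotheses}

\paragraph{Domain of the losses.} The algorithm queries points outside $\Y$, so both here and in \cite{BH} the losses must be defined and Lipschitz there. It suffices that they be convex and $L$-Lipschitz on the closed $\delta$-neighborhood $C$ of the convex hull of $\{0\}\cup\Y\cup\gamma^{-1}\Y$. Indeed, $y\mapsto\inf_{c\in C}\{\ell(c)+L\|y-c\|\}$ extends such a loss to $\R^d$ with both properties, and we use Assumption \ref{as:proj} only at $y_t^N\in C$. In particular, the squared loss is covered.

\paragraph{The constant $M$.} The term $R_\A(T,dM/\delta)$ presupposes that $M$ bounds the observed values. If the loss and the noise are each bounded by $M$, then $M$ must be read as $2M$, both in \eqref{eq:BH} and in Theorem \ref{thm:main}. The same factor appears in the proof of Lemma 8 of \cite{BH}.

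\paragraph{The smoothing.} Lemma 7 of \cite{BH} writes the smoothed loss as an average over the sphere. The gradient formula holds for the average over the ball, as in \cite{FKM} and Lemma \ref{lem:smooth}. This does not affect the algorithm or the theorem.

\paragraph{The advantage and the origin.} Definition 6 of \cite{BH} takes $\gamma\ge1$, while \cite{HS} takes $\gamma<1$. Theorem \ref{thm:main} covers both. The proof in \cite{BH} tacitly uses $\|a_1-y^0\|\le D/\gamma$, which holds if $0\in\Y$. We bound $\varepsilon_1$ separately in order to avoid that assumption.

\paragraph{Sublinearity.} The requirement that $R_\A$ be sublinear is part of the definition in \cite{BH}, and we use it only in Claim \ref{cl:near}. If $0\in\Y$, it can be dropped. Write $q=y^{i-1}$. Convexity at $z$ and at $q$ gives $h(z)-h(u)\le\ip{G(z)}{z-q}+\ip{G(q)}{q-u}$, so the derivative in \eqref{eq:der} is at most
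\[
\ip{G(q)}{a_i-u}+\ip{G(z)-G(q)}{a_i-q}.
\]
By Lemma \ref{lem:avg}(b), the second term integrates over $J_i$ to at most $\beta B^2$. Thus \eqref{eq:round} holds for every $u$, without the claim.

\end{document}
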